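\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\HX}{\mathcal{H}_{\calX}}
\newcommand{\HY}{\mathcal{H}_{\calY}}
\newcommand{\KX}{K_{\calX}}
\newcommand{\KY}{K_{\calY}}
\newcommand{\kapX}{\kappa_{\calX}}
\newcommand{\kapY}{\kappa_{\calY}}
\newcommand{\ptr}{p^{\mathrm{tr}}}
\newcommand{\pte}{p^{\mathrm{te}}}
\newcommand{\Etr}{\mathbb{E}^{\mathrm{tr}}}
\newcommand{\Ete}{\mathbb{E}^{\mathrm{te}}}
\newcommand{\Ltwo}{\mathcal{L}^{2}(\calX,\pte_{\calX})}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
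\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\etaA}{\eta_{\star}}
\newcommand{\piA}{\varpi_{\star}}
\newcommand{\fA}{f_{\star}}
\newcommand{\psiA}{\psi_{\star}}
\newcommand{\heta}{\widehat{\eta}_{\mu}}
\newcommand{\teta}{\widetilde{\eta}_{\mu}}
\newcommand{\hf}{\widehat{f}_{\lambda}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\neta}{n_{\eta}}
\newcommand{\nf}{n_{f}}

\title{\bfseries Learning under Target Shift: A Short Proof of the Bounds for Density Ratio Estimation and Importance-Weighted Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liu and Guo recently proved finite-sample bounds for a spectral estimator of the density ratio under continuous target shift, and for the regression estimator weighted by it. We give a short, self-contained proof of both theorems, for all filters and source exponents that they allow, with constants no larger than theirs. The idea is to raise every eigenvalue below the regularization parameter to that parameter, in the analysis only. The filter inequalities and the source condition survive this change, while every positive power becomes a Lipschitz function. One three-term identity then gives both theorems, without operator monotonicity, the Cordes inequality, Neumann series or intermediate estimators. The same identity shows that a smaller regularization parameter improves the density ratio rate from \(\neta^{-\iota/(2\iota+2)}\) to \(\neta^{-\iota/(2\iota+1)}\), so the former rate is not minimax optimal.

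\medskip
\noindent\textbf{Keywords:} Learning theory, target shift, density ratio estimation, importance weighting, spectral algorithm, Hilbert--Schmidt perturbation
\end{abstract}

\section{Introduction}

A predictor is often trained on one distribution and evaluated on another. \emph{Importance weighting} \citep{Shimodaira2000} compensates for this by multiplying each training loss by the ratio of the test density to the training density. Under \emph{target shift}, the two distributions share the law of the input given the output, and the ratio is a function of the output. For finitely many labels it can be recovered from a linear system \citep{Lipton2018}. For continuous outputs it solves an ill-posed operator equation, in which both the operator and the right-hand side have to be estimated.

\citet{LiuGuo2026} solve this equation by spectral regularization in a reproducing kernel Hilbert space (RKHS). Their first theorem bounds the error of the estimated ratio, and their second bounds the error of regression with the estimated weights. Each stage has its own four-part error decomposition, and the proofs take ten propositions in all. They use two Neumann series arguments, the Cordes inequality, and a quoted perturbation bound for powers of positive operators.

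The essential obstacle is that the source condition involves a power \(A^{s}\) of a population operator, whereas the filter acts on an empirical operator \(B\). For \(s<1\), the function \(t^{s}\) has infinite slope at zero, and the usual comparison of \(A^{s}\) with \(B^{s}\) relies on the theory of operator monotone functions. However, the filter inequalities with parameter \(\mu\) do not distinguish between eigenvalues below \(\mu\). We may therefore work with the Lipschitz function \(\max\{t,\mu\}^{s}\), for which the comparison is an entrywise computation in two eigenbases.

\medskip
\noindent\textbf{Contributions.} We use this observation in three ways.
\begin{itemize}
\item \textbf{One elementary estimate for both learning stages.}
Proposition~\ref{pro:main} bounds the error of any spectral filter applied to a perturbed linear equation. Its proof is the same for all source exponents and uses only the spectral theorem for compact operators.

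\item \textbf{The two theorems of Liu and Guo at full strength.}
Each theorem follows by one application of that estimate. The only probabilistic result that we quote is McDiarmid's inequality. The sample size conditions become weaker, the constants do not increase, and the two stages may share their data.

\item \textbf{A faster rate for the density ratio.}
As a by-product, the same estimator attains the rate \(\neta^{-\iota/(2\iota+1)}\), which is familiar from inverse problems with a noisy operator. This corrects the optimality claim that accompanies Theorem~1 of \citet{LiuGuo2026}.
\end{itemize}

\noindent\textbf{Paper organization.} The estimators and theorems are stated in Section~\ref{sec:setting}. Section~\ref{sec:discussion} identifies the ideas that we borrow and compares statements and proofs with earlier ones. All proofs are in Section~\ref{sec:proof}.

\section{Problem Setting and Main Results}
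\label{sec:setting}

The model, estimators and assumptions in this section are those of \citet{LiuGuo2026}, in lighter notation. Let \(\calX\subseteq\mathbb{R}^{d}\) and \(\calY\subseteq\mathbb{R}\) be compact. The training and test distributions \(\ptr\) and \(\pte\) on \(\calX\times\calY\) have the same conditional law of \(x\) given \(y\). Write \(\Etr\) and \(\Ete\) for their expectations, and \(\etaA=\pte_{\calY}/\ptr_{\calY}\) for the density ratio of their output marginals. For every bounded measurable \(\zeta\), scalar or vector valued,
\begin{equation}
\label{eq:change}
\Etr[\etaA(y)\,\zeta(x,y)]=\Ete[\zeta(x,y)].
\end{equation}
The unknowns are \(\etaA\) and the test regression function \(\fA(x)=\Ete[y\mid x]\).

\subsection{The Estimation Methods}

Let \(\KX\) and \(\KY\) be continuous positive-definite kernels with \(\KX(x,x)\le\kapX^{2}\) and \(\KY(y,y)\le\kapY^{2}\), and put \(\kappa=\kapX\kapY\). Their RKHSs \(\HX\) and \(\HY\) are separable. A norm without a subscript is the Hilbert space norm of a vector or the operator norm of an operator, and \(\norm{\cdot}_{\HS}\) is the Hilbert--Schmidt norm. The operator \(f\otimes h=\inner{h,\cdot}f\) has \(\norm{f\otimes h}_{\HS}=\norm{f}\norm{h}\).

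\begin{definition}[Filter functions]
\label{def:filter}
A filter with qualification \(\tau\ge1\) and constants \(E,F\) is a family \((g_{\mu})_{\mu>0}\) of nonnegative functions on an interval \([0,t_{0}]\) such that, for all \(t\) and \(\mu\),
\begin{equation}
\label{eq:filter}
t^{c}g_{\mu}(t)\le E\mu^{c-1}\quad(0\le c\le1),
\qquad
t^{c}\,|1-tg_{\mu}(t)|\le F\mu^{c}\quad(0\le c\le\tau).
\end{equation}
\end{definition}

Ridge regression, gradient flow and spectral cutoff are examples. Whenever a filter is applied to an operator, its interval is understood to contain the spectrum of that operator.

The first stage uses i.i.d.\ samples \(\{(x_{i},y_{i})\}_{i=1}^{\neta}\) from \(\ptr\) and \(\{x'_{i}\}_{i=1}^{\neta}\) from \(\pte_{\calX}\). Set
\begin{align*}
U&=\Etr[\KX(\cdot,x)\otimes\KY(\cdot,y)],
& u&=\Ete[\KX(\cdot,x)],
& T&=U^{*}U,\\
\hU&=\frac{1}{\neta}\sum_{i=1}^{\neta}\KX(\cdot,x_{i})\otimes\KY(\cdot,y_{i}),
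& \hu&=\frac{1}{\neta}\sum_{i=1}^{\neta}\KX(\cdot,x'_{i}),
& \hT&=\hU^{*}\hU.
\end{align*}
Both \(U\) and \(\hU\) map \(\HY\) to \(\HX\) and have Hilbert--Schmidt norm at most \(\kappa\). If \(\etaA\in\HY\), then \eqref{eq:change} gives \(U\etaA=u\). The density ratio estimator and its positive part are
\[
\heta=g_{\mu}(\hT)\,\hU^{*}\hu,
\qquad
\teta=\max\{\heta,0\}.
\]

The second stage uses an i.i.d.\ sample \(\{(x_{j},y_{j})\}_{j=1}^{\nf}\) from \(\ptr\). The regression estimator is \(\hf=g_{\lambda}(\hW)\,\hw\), where
\[
\hW=\frac{1}{\nf}\sum_{j=1}^{\nf}\teta(y_{j})\,\KX(\cdot,x_{j})\otimes\KX(\cdot,x_{j}),
\qquad
\hw=\frac{1}{\nf}\sum_{j=1}^{\nf}\teta(y_{j})\,y_{j}\,\KX(\cdot,x_{j}).
\]
Here \(\hW\) estimates \(V=\Ete[\KX(\cdot,x)\otimes\KX(\cdot,x)]\), which satisfies \(\inner{f,Vf}=\norm{f}_{\Ltwo}^{2}\) for \(f\in\HX\).

\subsection{Main Results}

We begin with the density ratio.

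\begin{assumption}[Source condition of \(\etaA\)]
\label{asp:eta}
We have \(\etaA=T^{\iota}\piA\) with \(0<\iota\le\tau\) and \(\piA\in\HY\).
\end{assumption}

\begin{theorem}[cf.\ \citealp{LiuGuo2026}, Theorem~1]
\label{thm:ratio}
Under Assumption~\ref{asp:eta}, let \(\mu=\neta^{-1/(2\iota+2)}\) and \(\neta\ge(4\kappa^{2})^{(2\iota+2)/\iota}\). For each \(\delta\in(0,1)\), with probability at least \(1-\delta\),
\[
\norm{\etaA-\heta}_{\HY}\le C_{\eta}\,\neta^{-\frac{\iota}{2\iota+2}}\log\frac{4}{\delta},
\qquad
C_{\eta}=\bigl(2F+4\iota F\kappa^{2\iota}+4E\kappa^{2\iota+2}\bigr)\norm{\piA}.
\]
\end{theorem}

The regression bound needs a second source condition.

\begin{assumption}[Source condition of \(\fA\)]
\label{asp:f}
We have \(\fA=V^{r}\psiA\) with \(0<r\le\tau-1/2\) and \(\psiA\in\HX\).
\end{assumption}

As in \citet{LiuGuo2026}, \(M_{y}\) denotes a uniform bound for \(|y|\) and \(|\fA|\), and \(M_{\eta}\) a uniform bound for \(\etaA\) and \(\teta\).\footnote{The bound on the random function \(\teta\) is no restriction. We use it only on the event \eqref{eq:sup}, where \eqref{eq:size} and \(\lambda\le1\) give \(\sup|\teta-\etaA|\le1/(4\kapX^{2})\). Thus \(M_{\eta}=\sup\etaA+1/(4\kapX^{2})\) is always admissible.}

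\begin{theorem}[cf.\ \citealp{LiuGuo2026}, Theorem~2]
\label{thm:regression}
Let the hypotheses of Theorem~\ref{thm:ratio} and Assumption~\ref{asp:f} hold, and put
\[
N=\min\bigl\{\neta^{2\iota/(2\iota+2)},\,\nf\bigr\},
\qquad
\lambda=N^{-1/(2r+2)}.
\]
Let \(\delta\in(0,1)\) satisfy
\begin{equation}
\label{eq:size}
\lambda\,\neta^{\frac{\iota}{2\iota+2}}\ge4\kapX^{2}\kapY C_{\eta}\log\frac{8}{\delta},
\qquad
\lambda\,\nf^{1/2}\ge40M_{\eta}\kapX^{2}\log\frac{8}{\delta}.
\end{equation}
Then, with probability at least \(1-\delta\),
\[
\norm{\fA-\hf}_{\Ltwo}\le C_{f}\,N^{-\frac{r+1/2}{2r+2}}\log\frac{8}{\delta},
\qquad
\norm{\fA-\hf}_{\HX}\le C_{f}\,N^{-\frac{r}{2r+2}}\log\frac{8}{\delta},
\]
where
\[
C_{f}=\sqrt{2}\,\Bigl[2F\norm{\psiA}
+\bigl(rFM_{\eta}^{r-1}\kapX^{2r}\norm{\psiA}+2EM_{y}\kapX\bigr)\bigl(\kapY C_{\eta}+2M_{\eta}\bigr)\Bigr].
\]
\end{theorem}

The two possible values of \(N\) give the two regimes of Liu and Guo. For \(N=\nf\), their statement has the misprint \(\lambda=\nf^{-r/(2r+2)}\); their proof uses \(\lambda=\nf^{-1/(2r+2)}\), as we do.

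The last result is a by-product and is not needed for the first two.

\begin{theorem}
\label{thm:fast}
Under Assumption~\ref{asp:eta}, let \(\mu=\neta^{-1/(2\iota+1)}\). For each \(\neta\ge1\) and \(\delta\in(0,1)\), with probability at least \(1-\delta\),
\[
\norm{\etaA-\heta}_{\HY}
\le\bigl(F+4(\sqrt{2}\,\iota F+E)\kappa^{2\iota+1}\bigr)\norm{\piA}\;\neta^{-\frac{\iota}{2\iota+1}}\log\frac{4}{\delta}.
\]
\end{theorem}

\section{Related Work and Discussions}
\label{sec:discussion}

We first recall the origin of the estimators, then that of the proof techniques, and finally compare our statements with those of Liu and Guo.

\subsection{Density Ratio Estimation under Target Shift}

\citet{Zhang2013} estimate the weights by matching the kernel mean of the test inputs with a reweighted training mean, which is the principle behind \(U\etaA=u\). \citet{Nguyen2016} fit the ratio through an \(\mathcal{L}^{2}\) discrepancy, and \citet{Kim2024} prove consistency for a regularized integral equation. \citet{Azizzadenesheli2022} gives confidence bounds for a related RKHS equation, assuming that its operator has a bounded inverse. The bounds under source conditions studied here are due to \citet{LiuGuo2026}, and theirs is the only earlier proof of them that we know.

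\subsection{Error Analysis of Spectral Algorithms}

The closest arguments come from regularization with a perturbed operator \citep{PlatoVainikko1990} and its use in learning theory \citep{Bauer2007,BlanchardMucke2018}. They start from the identity
\[
h-g_{\mu}(B)z=(I-Bg_{\mu}(B))h+g_{\mu}(B)(Bh-z),
\]
which we also use. Transferring these arguments to target shift would already remove the intermediate estimators of Liu and Guo, but it would keep the operator inequalities. One would need operator monotonicity to bound \(\norm{A^{s}-B^{s}}\) for \(s<1\), a separate perturbation bound for \(s>1\), and a comparison of square roots for the \(\mathcal{L}^{2}\)-norm; see \citet[Section~5.2]{BlanchardMucke2018}. Our proof needs none of these three results.

In their place we use Lemma~\ref{lem:lipschitz}, that Lipschitz functions act Lipschitz continuously in the Hilbert--Schmidt norm. This fact is classical \citep[see][]{BirmanSolomyak2003}. The short proof that we reproduce appears in \citet{DeVito2014}, who credit it to A.~Maurer, and the lemma is also used in statistical inverse learning by \citet{Rastogi2020}. The Hilbert--Schmidt norm costs nothing here, since it is the norm in which the empirical operators are shown to concentrate, both by Liu and Guo and by us.

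The lemma applies neither to \(t^{s}\) with \(s<1\) nor to a discontinuous filter. Our contribution is the observation that it only has to be applied to \(\max\{t,\mu\}^{s}\), and that the same modification of the spectrum controls the \(\mathcal{L}^{2}\)-norm. Approximating a H\"older function by a more regular one at a chosen scale is a familiar device in perturbation theory \citep[for example,][]{AleksandrovPeller2010}, but we have not seen it used in this way for spectral algorithms.

The exponent in Theorem~\ref{thm:fast} is the classical one for an inverse problem whose operator and data are known to accuracy \(n^{-1/2}\). Risk bounds of this type for estimated operators are given by \citet{BabiiFlorens2017}. We claim only its application to target shift. The self-adjoint dilation in its proof is standard; for related estimates on functions of \(U^{*}U\), see \citet{ArakiYamagami1981} and \citet[Appendix~D]{Rastogi2020}.

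\subsection{Discussions on the Results}

Theorems~\ref{thm:ratio} and~\ref{thm:regression} imply the theorems of Liu and Guo with their explicit constants \(\Delta_{\eta}\) and \(\Delta_{f}\). To check this, note that \eqref{eq:filter} forces \(F\ge1\) (take \(t=c=0\)) and \(E\ge1\) (since \(tg_{\mu}(t)\to1\) as \(\mu\to0\) for \(t>0\)). Hence, term by term,
\[
C_{\eta}\le\Delta_{\eta}=\bigl(F+5EF+20(\iota+1)EF\kappa^{2\iota}+40E^{2}\kappa^{2\iota+2}\bigr)\norm{\piA}.
\]
Dropping positive terms from their formula for \(\Delta_{f}\) gives
\[
\Delta_{f}/\sqrt{2}\ge2F\norm{\psiA}
+40rFM_{\eta}^{r}\kapX^{2r}\kapY\Delta_{\eta}\norm{\psiA}
+4EM_{y}\kapX(\kapY\Delta_{\eta}+10M_{\eta}).
\]
By \eqref{eq:normalization} below, \(M_{\eta}\ge1\) and \(\kapY\Delta_{\eta}\ge1\). Thus \(\kapY C_{\eta}+2M_{\eta}\le3M_{\eta}\kapY\Delta_{\eta}\), and \(C_{f}\le\Delta_{f}\) follows. Their sample size conditions are \(\neta\ge(40\kappa^{2}\log(4/\delta))^{(2\iota+2)/\iota}\) and \eqref{eq:size} with \(\Delta_{\eta}\) in place of \(C_{\eta}\), and these imply ours. They also take the samples of the two stages to be independent, which we do not need.

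Outside their theorem statements, Liu and Guo describe the rate \(\neta^{-\iota/(2\iota+2)}\) as minimax optimal, citing \citet{Caponnetto2007}. That reference concerns regression, and its lower bound does not transfer to this problem. Indeed, the constant in Theorem~\ref{thm:fast} depends on the distributions only through \(\norm{\piA}\). For fixed kernels and \(\iota\), the faster rate therefore holds uniformly over any class on which \(\norm{\piA}\) is bounded. We do not prove a matching lower bound.

\section{Proofs of Main Results}
\label{sec:proof}

We prove one deterministic estimate and apply it to each stage. Two standard lemmas are proved in Section~\ref{sec:lemmas}. For a positive operator \(B\) and \(\mu>0\), we write \(B\vee\mu\) for the function \(t\mapsto\max\{t,\mu\}\) applied to \(B\).

\subsection{Proof of Theorem~\ref{thm:ratio}}

\begin{proposition}
\label{pro:main}
Let \(A\) and \(B\) be positive self-adjoint Hilbert--Schmidt operators on a separable Hilbert space, with \(\norm{A},\norm{B}\le b\). Let \(s>0\) and \(a\in[0,1]\) satisfy \(s+a\le\tau\), and let \(h=A^{s}v\). Then, for every vector \(z\) and every \(\mu>0\),
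\[
\mu^{-a}\bigl\lVert(B\vee\mu)^{a}\bigl(h-g_{\mu}(B)z\bigr)\bigr\rVert
\le F\norm{v}\Bigl(\mu^{s}+(\mu^{s-1}+sb^{s-1})\norm{A-B}_{\HS}\Bigr)
+\frac{E}{\mu}\norm{Bh-z}.
\]
\end{proposition}

\begin{proof}
Put \(R=I-Bg_{\mu}(B)\). Using \eqref{eq:filter} with exponent \(c\) for \(t\ge\mu\) and with exponent \(0\) for \(t<\mu\), we get
\begin{equation}
\label{eq:floor}
\norm{(B\vee\mu)^{c}g_{\mu}(B)}\le E\mu^{c-1}\quad(0\le c\le1),
\qquad
\norm{(B\vee\mu)^{c}R}\le F\mu^{c}\quad(0\le c\le\tau).
\end{equation}
The vector \(v'=(A\vee\mu)^{-s}A^{s}v\) satisfies \(\norm{v'}\le\norm{v}\) and \(h=(A\vee\mu)^{s}v'\). Therefore
\begin{equation}
\label{eq:identity}
h-g_{\mu}(B)z
=R\,(B\vee\mu)^{s}v'
+R\,\bigl[(A\vee\mu)^{s}-(B\vee\mu)^{s}\bigr]v'
+g_{\mu}(B)(Bh-z).
\end{equation}
The continuous function \(\max\{t,\mu\}^{s}\) is constant for \(t\le\mu\) and has derivative \(st^{s-1}\le\mu^{s-1}+sb^{s-1}\) for \(\mu<t\le b\). By Lemma~\ref{lem:lipschitz}, the operator in square brackets has norm at most \((\mu^{s-1}+sb^{s-1})\norm{A-B}_{\HS}\). Now apply \((B\vee\mu)^{a}\) to \eqref{eq:identity}. Since functions of \(B\) commute, \eqref{eq:floor} with \(c=s+a\) bounds the first term, and \eqref{eq:floor} with \(c=a\) bounds the other two.
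\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:ratio}]
Let \(L=\log(4/\delta)\ge1\) and \(\varepsilon=2\neta^{-1/2}L\). By two applications of Lemma~\ref{lem:concentration}, with probability at least \(1-\delta\),
\begin{equation}
\label{eq:event}
\norm{U-\hU}_{\HS}\le\kappa\varepsilon,
\qquad
\norm{u-\hu}\le\kapX\varepsilon.
\end{equation}
Because \(\etaA\) is a density ratio,
\begin{equation}
\label{eq:normalization}
1=\Etr[\etaA(y)]\le\sup\etaA\le\kapY\norm{\etaA}\le\kapY\kappa^{2\iota}\norm{\piA}.
\end{equation}
On the event \eqref{eq:event}, the identities \(T-\hT=U^{*}(U-\hU)+(U-\hU)^{*}\hU\) and \(U\etaA=u\) therefore give
\begin{equation}
\label{eq:inputs}
\norm{T-\hT}_{\HS}\le2\kappa^{2}\varepsilon,
\qquad
\norm{\hU\etaA-\hu}\le(\kappa\norm{\etaA}+\kapX)\varepsilon\le2\kappa^{2\iota+1}\norm{\piA}\varepsilon.
\end{equation}
Apply Proposition~\ref{pro:main} with \((A,B,v,z)=(T,\hT,\piA,\hU^{*}\hu)\) and \((s,a,b)=(\iota,0,\kappa^{2})\). Here \(Bh-z=\hU^{*}(\hU\etaA-\hu)\), so
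\[
\norm{\etaA-\heta}
\le\norm{\piA}\Bigl(F\mu^{\iota}+2F(\kappa^{2}\mu^{\iota-1}+\iota\kappa^{2\iota})\varepsilon+2E\kappa^{2\iota+2}\mu^{-1}\varepsilon\Bigr).
\]
The hypotheses on \(\mu\) and \(\neta\) give \(\varepsilon=2\mu^{\iota+1}L\), \(\mu\le1\) and \(4\kappa^{2}\mu^{\iota}\le1\). Hence the right-hand side is at most \(C_{\eta}\mu^{\iota}L\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regression}}

We compare the estimated weights with the true weights at the sample points, so that concentration is needed only for the true weights.

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:regression}]
Let \(L=\log(8/\delta)\) and \(\theta=\bigl(\kapY C_{\eta}\neta^{-\iota/(2\iota+2)}+2M_{\eta}\nf^{-1/2}\bigr)L\). Condition \eqref{eq:size} and the relation \(\lambda^{r+1}=N^{-1/2}\) give
\begin{equation}
\label{eq:theta}
\kapX^{2}\theta\le\lambda,
\qquad
\theta\le(\kapY C_{\eta}+2M_{\eta})\lambda^{r+1}L.
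\end{equation}
Since \(\etaA\ge0\), Theorem~\ref{thm:ratio} shows that, with probability at least \(1-\delta/2\),
\begin{equation}
\label{eq:sup}
\sup|\teta-\etaA|\le\kapY\norm{\heta-\etaA}\le\kapY C_{\eta}\neta^{-\iota/(2\iota+2)}L.
\end{equation}
Let \(\zeta\) be a fixed Hilbert-space-valued function with \(\norm{\zeta}\le G\). Split \(\teta=(\teta-\etaA)+\etaA\), and use \eqref{eq:sup} for the first part and Lemma~\ref{lem:concentration} with \eqref{eq:change} for the second. Outside a further event of probability at most \(\delta/4\),
\[
\Bigl\lVert\frac{1}{\nf}\sum_{j=1}^{\nf}\teta(y_{j})\,\zeta(x_{j},y_{j})-\Ete[\zeta]\Bigr\rVert\le G\theta.
\]
Take \(\zeta=\KX(\cdot,x)\otimes\KX(\cdot,x)\), whose test mean is \(V\), and \(\zeta=(\fA(x)-y)\KX(\cdot,x)\), whose test mean is zero. With probability at least \(1-\delta\), we obtain
\[
\norm{\hW-V}_{\HS}\le\kapX^{2}\theta\le\lambda,
\qquad
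\norm{\hW\fA-\hw}\le2M_{y}\kapX\theta.
\]

On this event, \(V\preceq\hW+\lambda I\preceq2(\hW\vee\lambda)\) as quadratic forms. Also \(\lambda I\preceq\hW\vee\lambda\). The error \(e=\fA-\hf\) thus satisfies
\[
\max\bigl\{\lambda^{-1/2}\norm{e}_{\Ltwo},\,\norm{e}_{\HX}\bigr\}
\le\sqrt{2}\,\lambda^{-1/2}\norm{(\hW\vee\lambda)^{1/2}e}.
\]
Apply Proposition~\ref{pro:main} with \(\lambda\) in place of \(\mu\), \((A,B,v,z)=(V,\hW,\psiA,\hw)\) and \((s,a,b)=(r,1/2,M_{\eta}\kapX^{2})\). It bounds the right-hand side by
\[
\sqrt{2}\,\Bigl[F\norm{\psiA}\bigl(2\lambda^{r}+rM_{\eta}^{r-1}\kapX^{2r}\theta\bigr)+2EM_{y}\kapX\lambda^{-1}\theta\Bigr].
\]
By \eqref{eq:theta} and \(\lambda\le1\le L\), this is at most \(C_{f}\lambda^{r}L\), which proves both bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

The gain comes from estimating the last two terms of \eqref{eq:identity} through \(U\) instead of \(T\).

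\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:fast}]
Work on the event \eqref{eq:event}, with \(\varepsilon=2\neta^{-1/2}\log(4/\delta)\). Define a self-adjoint operator on \(\HY\oplus\HX\) by
\[
D=\begin{pmatrix}0&U^{*}\\U&0\end{pmatrix},
\]
and define \(\widehat{D}\) from \(\hU\) in the same way. Both have norm at most \(\kappa\), and \(\norm{D-\widehat{D}}_{\HS}\le\sqrt{2}\kappa\varepsilon\). On \([-\kappa,\kappa]\), the function \(q(t)=\max\{t^{2},\mu\}^{\iota}\) has Lipschitz constant at most \(2\iota\kappa^{2\iota}\mu^{-1/2}\). Since \(D^{2}=\operatorname{diag}(T,UU^{*})\), the upper left block of \(q(D)\) is \((T\vee\mu)^{\iota}\), and likewise for \(\widehat{D}\). Lemma~\ref{lem:lipschitz} gives
\[
\norm{(T\vee\mu)^{\iota}-(\hT\vee\mu)^{\iota}}\le2\sqrt{2}\,\iota\kappa^{2\iota+1}\mu^{-1/2}\varepsilon.
\]
Moreover, \(\norm{g_{\mu}(\hT)\hU^{*}}^{2}=\norm{\hT g_{\mu}(\hT)^{2}}\le E^{2}/\mu\) by \eqref{eq:filter} with \(c=1/2\). Insert these two bounds, \eqref{eq:floor} and \eqref{eq:inputs} into \eqref{eq:identity}, with the substitutions made for Theorem~\ref{thm:ratio}. The result is
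\[
\norm{\etaA-\heta}\le\norm{\piA}\Bigl(F\mu^{\iota}+2(\sqrt{2}\,\iota F+E)\kappa^{2\iota+1}\mu^{-1/2}\varepsilon\Bigr).
\]
For the present choice of \(\mu\), we have \(\mu^{-1/2}\varepsilon=2\mu^{\iota}\log(4/\delta)\), and the claim follows.
\end{proof}

\subsection{Auxiliary Lemmas}
\label{sec:lemmas}

Both lemmas are well known. We include their proofs so that the whole argument can be checked here.

\begin{lemma}
\label{lem:lipschitz}
Let \(A\) and \(B\) be self-adjoint Hilbert--Schmidt operators on a separable Hilbert space. If a real function \(q\) is \(\Lambda\)-Lipschitz on an interval containing both spectra, then
\[
\norm{q(A)-q(B)}\le\norm{q(A)-q(B)}_{\HS}\le\Lambda\norm{A-B}_{\HS}.
\]
\end{lemma}

\begin{proof}
Choose orthonormal bases of the whole space with \(Ae_{i}=\alpha_{i}e_{i}\) and \(Be'_{j}=\beta_{j}e'_{j}\). Then
\[
|\inner{(q(A)-q(B))e_{i},e'_{j}}|
=|q(\alpha_{i})-q(\beta_{j})|\,|\inner{e_{i},e'_{j}}|
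\le\Lambda|\alpha_{i}-\beta_{j}|\,|\inner{e_{i},e'_{j}}|
=\Lambda|\inner{(A-B)e_{i},e'_{j}}|.
\]
Square and sum over \(i\) and \(j\).
\end{proof}

\begin{lemma}
\label{lem:concentration}
Let \(\xi_{1},\dots,\xi_{n}\) be i.i.d.\ in a separable Hilbert space, with \(\norm{\xi_{i}}\le G\). For each \(\delta\in(0,1)\), with probability at least \(1-\delta/2\),
\[
Z:=\Bigl\lVert\frac{1}{n}\sum_{i=1}^{n}\xi_{i}-\mathbb{E}\xi_{1}\Bigr\rVert\le2Gn^{-1/2}\log\frac{4}{\delta}.
\]
\end{lemma}

\begin{proof}
Independence gives \((\mathbb{E}Z)^{2}\le\mathbb{E}Z^{2}\le G^{2}/n\). The inequality of \citet{McDiarmid1989} states that if a function of \(n\) independent variables changes by at most \(c\) when one variable is changed, then it exceeds its mean by more than \(t\) with probability at most \(\exp(-2t^{2}/(nc^{2}))\). For \(Z\) we can take \(c=2G/n\). With \(\ell=\log(2/\delta)\ge\log2\), it follows that \(Z\le Gn^{-1/2}(1+\sqrt{2\ell})\) with probability at least \(1-\delta/2\). Finally, \(1+\sqrt{2\ell}\le3/2+\ell\le2(\ell+\log2)\).
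\end{proof}

\end{document}
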